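# Tight Bounds for Locating Non-dominated Points in Matroid Optimization with Ordinal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a matroid of rank $r$ with one sum objective and one ordinal objective with $K$ categories, the non-dominated set can be computed from $O(r^{K-1})$ matroid intersection problems. We determine how far this number can be reduced for every fixed $K\ge4$ when the matroid is given by an oracle. The complete non-dominated set admits no reduction. The set of its ordinal vectors requires $\Theta(r^{K-2})$ matroid intersections. Deciding whether some non-dominated point satisfies given lower and upper bounds on the number of elements per category requires $\Theta(r^{K-3})$. The lower bounds are unconditional and hold, up to a constant factor, for randomized algorithms.

The last exponent persists for explicit inputs: for fixed $K\ge7$ and $\varepsilon>0$, a running time of $O(n^{K-3-\varepsilon})$ on binary matroids with $n$ elements would refute the Strong Exponential Time Hypothesis. For spanning trees with $K$ part of the input, the decision problem is strongly NP-complete. With upper bounds only, it is polynomial-time equivalent to mean payoff games.

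## 1. Introduction

Ordinal objectives model criteria that can be ranked but not added, such as the degree of disruption caused by building a link of a network. Klamroth et al. (2021) combine one such objective with a sum objective on the bases of a matroid. They prescribe the number of elements from each of the $K$ categories in all $\binom{r+K-1}{K-1}$ possible ways, solve one weighted matroid intersection problem for each choice, and discard the dominated results. A similar enumeration appears in Berstein et al. (2008).

The non-dominated set can be as large as this enumeration, but a decision maker often needs much less. A planner may only ask whether some efficient network uses at most two links of one category and at least ten of another. Adding these bounds as constraints does not answer the question, since the best network that satisfies them may be dominated by one that does not. The answer is a single bit, so the output size gives no reason why an exponent close to $K$ should be necessary.

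For two categories, the swap techniques of Gabow and Tarjan (1984) and Gorski et al. (2021) answer such questions quickly. In this case all efficient bases are supported and the efficient set is connected. Fukuda et al. (2025) extend the swap approach to M-convex functions and solve the lexicographic model without a filtering step. Doron-Arad et al. (2023) prove oracle lower bounds for matroids with a linear constraint, using instances with an unbounded number of distinct coefficients. We are not aware of earlier lower bounds for decision problems on the non-dominated set with a fixed number of categories, or of a method that answers them with $o(r^{K-1})$ matroid intersections in the worst case.

In this paper we show that exactly one factor $r$ can be saved if only the ordinal vectors of the non-dominated points are required, and exactly a factor $r^2$ for the planner's question. The second saving rests on a structural result: the non-dominated set remains connected when the count of one category is fixed. We then realize the exponent $K-3$ on binary matroids, by encoding satisfiability in products of coprime polynomials.

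Section 2 introduces the notation and the cost model, and Section 3 contains the structural results. Matching bounds on the number of matroid intersections are proved in Section 4. Section 5 treats explicitly given matroids, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Matroid Theory

Let $\mathcal M$ be a matroid of rank $r\ge1$ on a set $E$ of $n$ elements, with closure operator $\operatorname{cl}$. Each element has an integer weight $w(e)\in\{0,\dots,W\}$, where $W\ge1$, and a category $o(e)\in\{1,\dots,K\}$. Smaller categories are better, and $E_j$ is the set of elements of category $j$. For $g:E\to\mathbb R$ we write $g(B)=\sum_{e\in B}g(e)$. In particular, $o(B)$ is the sum of the category indices.

The *counting vector* $c(B)=(|B\cap E_j|)_{j=1}^K$ of a basis belongs to
$$U=\{v\in\mathbb Z_{\ge0}^K: v_1+\dots+v_K=r\}.$$
The $j$-th unit vector is $\mathbf 1_j$. A *swap* of a basis $B$ is a pair $(b,e)$ with $b\in B$ and $e\notin B$ such that $B-b+e$ is a basis. We use four standard facts (Schrijver, 2003; Murota, 2003).

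- **(F1)** The greedy algorithm scans $E$ by non-decreasing weight and accepts an element if and only if it is not in the closure of its predecessors. It returns a minimum weight basis. A basis has minimum weight if and only if no swap improves it.
- **(F2)** The minimum weight bases are the bases of a matroid.
- **(F3)** A vector $v\in U$ is the counting vector of a basis if and only if $\sum_{j\in J}v_j\le\operatorname{rank}(\bigcup_{j\in J}E_j)$ for all $J$. If $v,v'$ are two such vectors and $v_i>v'_i$, then $v-\mathbf 1_i+\mathbf 1_j$ is such a vector for some $j$ with $v_j<v'_j$.
- **(F4)** The base polytope remains integral when integer upper bounds are imposed on the coordinate sums over the sets of a partition or of a chain. This is a case of Edmonds' matroid intersection theorem.

### 2.2. Ordinal Dominance and the Cost Model

Let $\tau_j(B)=\sum_{i\ge j}c_i(B)$ be the $j$-th *tail* of $B$. A basis $B'$ *dominates* $B$ if $w(B')\le w(B)$ and $\tau_j(B')\le\tau_j(B)$ for all $j$, with at least one strict inequality. The tail inequalities say precisely that the sorted list of categories of $B'$ is componentwise at most that of $B$. Hence this is the dominance relation of problem (MMPO) in Klamroth et al. (2021); see also Klamroth et al. (2023).

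A basis that is not dominated is *efficient*, and its outcome $(w(B),c(B))$ is a *non-dominated point*. These points correspond bijectively to the elements of
$$C_{\rm nd}=\{c(B): B\text{ is efficient}\}\subseteq U.$$
We consider three tasks.

- **(ND)** Compute all non-dominated points.
- **(COUNT)** Compute $C_{\rm nd}$.
- **(BOX)** Given $\ell,u\in\mathbb Z_{\ge0}^K$, decide whether some $v\in C_{\rm nd}$ satisfies $\ell\le v\le u$.

In Section 4 an algorithm knows $E$, $r$, $w$ and $o$, and we count only its *calls* to $\mathcal M$. A call specifies an arbitrarily long ordered list of subsets of $E$. It returns the first independent set in the list, or reports that there is none. One call can thus test independence, compute a rank, or solve a weighted matroid intersection problem with any known second matroid. Our lower bounds allow all calls. Our algorithms use only weighted matroid intersections, including greedy and rank computations as special cases.

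## 3. Structure of the Non-dominated Set

### 3.1. Prices for Categories

A *price vector* is a vector $\lambda\in\mathbb R^K$ with $\lambda_1<\dots<\lambda_K$. Put $w_\lambda(e)=w(e)+\lambda_{o(e)}$, and call a basis *$\lambda$-optimal* if it minimizes $w_\lambda$. That prices generate all efficient bases is essentially a consequence of (F4) and linear programming duality. We need a quantitative version.

For a basis $B$, let $D(B)$ be the digraph on $\{1,\dots,K\}$ with a *swap arc* $o(b)\to o(e)$ for each swap $(b,e)$ and an *order arc* $j\to j+1$ for each $j<K$. Loops and parallel arcs are allowed. A simple directed cycle $Z$ consists of $q\ge1$ swap arcs $(b_i,e_i)$ and $s$ order arcs, where $q+s\le K$. We write $g(Z)=\sum_i(g(e_i)-g(b_i))$.

**Lemma 1.** *Let $B$ be efficient and let $Z$ be a simple cycle of $D(B)$. Then $w(Z)\ge1$ or $w(Z)=s=0$. If $B$ also minimizes a function $\pi:E\to\mathbb R$ among the bases with the same outcome, then $\pi(Z)\ge0$ in the second case.*

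*Proof.* Let $P$ consist of the points of the base polytope whose tails are at most those of $B$. By (F4), its vertices are bases. Each of them has larger weight than $B$ or the same outcome as $B$. Hence $B$ lexicographically minimizes $(w,o,\pi)$ over $P$, where we take $\pi=0$ for the first assertion.

Let $z$ be the average of the incidence vectors of the bases $B-b_i+e_i$. The cycle enters $\{j,\dots,K\}$ as often as it leaves this set. So the $j$-th tail of $z$ is $\tau_j(B)-1/q$ if $Z$ uses the order arc $j-1\to j$, and $\tau_j(B)$ otherwise. Thus $z\in P$ and $o(Z)=-s$. It follows that $(w(Z),-s,\pi(Z))$ is lexicographically non-negative. Since $w(Z)$ is an integer, both assertions follow. ∎

**Lemma 2.** *For every price vector $\lambda$, all $\lambda$-optimal bases are efficient. Every efficient basis is $\lambda$-optimal for a price vector whose gaps $\lambda_{j+1}-\lambda_j$ lie in $[1/K,KW]$.*

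*Proof.* The first assertion follows from
$$w_\lambda(B)=w(B)+r\lambda_1+\sum_{j\ge2}(\lambda_j-\lambda_{j-1})\tau_j(B).\tag{1}$$
Now let $B$ be efficient. Give each swap arc $(b,e)$ the length $w(e)-w(b)$ and each order arc the length $-1/K$. By Lemma 1 there is no negative cycle.

Let $\lambda_i\in[-KW,0]$ be the minimum length of a possibly empty path starting at $i$. Then $\lambda_i\le d+\lambda_j$ for every arc $i\to j$ of length $d$. The order arcs give gaps of at least $1/K$. The swap arcs give $w_\lambda(b)\le w_\lambda(e)$, so $B$ is $\lambda$-optimal by (F1). ∎

### 3.2. Connectedness

Two vectors of $U$ are *neighbors* if their difference is $\mathbf 1_i-\mathbf 1_j$ for some $i\ne j$. Paths and connectedness in $U$ refer to this relation. The greedy algorithm applied to $o$ minimizes all tails simultaneously. Let $v^*$ be the resulting counting vector.

**Lemma 3.** *Every $v\in C_{\rm nd}\setminus\{v^*\}$ has a neighbor in $C_{\rm nd}$ with a smaller value of $\sum_j jv_j$. Repeating this step leads to $v^*$ in at most $Kr$ steps.*

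*Proof.* Let $B$ be $\lambda$-optimal with $c(B)=v$, for a price vector $\lambda$. Some tail $\tau_j(B)$ is not minimal, so the elements of $B$ in $E_1\cup\dots\cup E_{j-1}$ do not span this set. Hence there is a swap $(b,e)$ with $o(e)<j\le o(b)$.

Choose such a swap with minimum $\theta=w_\lambda(e)-w_\lambda(b)\ge0$, and add $\theta$ to $\lambda_j,\dots,\lambda_K$. Still no swap improves $B$, and $B-b+e$ is now optimal as well. It is efficient by Lemma 2. ∎

Fix a category $a$. Adding a constant to all prices changes nothing, so we may normalize price vectors by $\lambda_a=0$. Let $C(\lambda)$ be the set of counting vectors of the $\lambda$-optimal bases. Let $m^-(\lambda)$ and $m^+(\lambda)$ be the minimum and the maximum of $v_a$ over $C(\lambda)$.

**Theorem 4.** *On normalized price vectors, $m^-$ and $m^+$ are non-decreasing with respect to the componentwise order. For every integer $k$, the slice $\{v\in C_{\rm nd}:v_a=k\}$ is connected.*

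*Proof.* The greedy algorithm attains $m^+$ if ties are broken in favor of $E_a$, and $m^-$ if they are broken against $E_a$. Keep the order within $E_a$ fixed. Raising the other prices can only remove predecessors of an element of $E_a$. Monotonicity therefore follows from (F1).

Let $v\in C(\lambda)$ and $v'\in C(\lambda')$ lie in the slice, and let $\mu$ be the componentwise minimum of $\lambda$ and $\lambda'$. For $(\alpha,\beta)\in[0,1]^2$ put
$$\lambda(\alpha,\beta)=\mu+\alpha(\lambda-\mu)+\beta(\lambda'-\mu).$$
The corners are $\mu$, $\lambda$, $\lambda'$ and the componentwise maximum of $\lambda$ and $\lambda'$. All four are normalized price vectors, and hence so is every $\lambda(\alpha,\beta)$.

Let $A^+$ and $A^-$ be the subsets of the square on which $m^+\ge k$ and $m^-\le k$, respectively. They are closed, since each basis is optimal on a closed set. They cover the square, and both contain $(1,0)$ and $(0,1)$. By monotonicity, $A^+$ is closed upwards and $A^-$ is closed downwards.

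Consider a diagonal segment $\alpha-\beta=\delta$ of the square, where $\delta\in[-1,1]$. Its lower end lies below $(1,0)$ or $(0,1)$ and thus in $A^-$. Likewise, its upper end lies in $A^+$. So $A=A^+\cap A^-$ meets the segment in a non-empty interval. A partition of the compact set $A$ into two non-empty closed sets would therefore induce such a partition of $[-1,1]$. Hence $A$ is connected.

By (F2) and (F3), every integer between $m^-$ and $m^+$ is attained. Thus $A$ is the union of the finitely many closed sets $\{(\alpha,\beta):p\in C(\lambda(\alpha,\beta))\}$, where $p$ ranges over the slice. Since $A$ is connected, the slice contains a sequence from $v$ to $v'$ in which consecutive vectors belong to a common set $C(\lambda(\alpha,\beta))$. By (F2) and (F3), two such vectors are joined within that set by a path that changes only coordinates in which they differ. This path stays in the slice. ∎

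## 4. The Number of Matroid Intersections

Throughout this section, $K\ge4$ is fixed.

### 4.1. Upper Bounds

Minimizing $Kr\,w+o$ over a set of bases minimizes $(w,o)$ lexicographically.

**Lemma 5.** *One matroid intersection decides whether a given $v\in U$ belongs to $C_{\rm nd}$.*

*Proof.* Minimize $Kr\,w+o$ over the bases whose tails are at most those of $v$. If there is no such basis, then $v\notin C_{\rm nd}$. Otherwise, every optimum $B^*$ is efficient. If $B$ is efficient with $c(B)=v$, then $B^*$ is at least as good as $B$ in the weight and in all tails, so $c(B^*)=v$. Hence $v\in C_{\rm nd}$ if and only if $c(B^*)=v$. ∎

Although $C_{\rm nd}$ may have $\Theta(r^{K-1})$ elements, most of them need not be tested.

**Theorem 6.** *Task (COUNT) can be solved with at most $2(K-1)\binom{r+K-2}{K-2}+2^K$ matroid intersections.*

*Proof.* By (F3), $2^K$ rank computations identify the counting vectors of bases. For such a vector $v$, let $f(v)$ be the minimum weight of a basis $B$ with $c(B)=v$.

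For $j<K$, a *$j$-line* is a non-empty subset of $U$ obtained by fixing all coordinates except $j$ and $j+1$. There are $\binom{r+K-2}{K-2}$ of them. For every $j$ and every $j$-line, minimize $Kr\,w+o$ over the bases with counting vector on that line. This is an intersection with a partition matroid in which $E_j$ and $E_{j+1}$ are merged. Call the counting vector of the optimum, if there is one, the *pivot* of the line. Test all pivots by Lemma 5.

Now let $v$ be the counting vector of a basis, and suppose that it is not a pivot. Let $p^j$ be the pivot of its $j$-line. If $v_j<p^j_j$ for some $j$, then the basis found for $p^j$ dominates all bases with counting vector $v$, so $v\notin C_{\rm nd}$.

Otherwise $v_j>p^j_j$ for all $j<K$. The tie-breaking by $o$ then gives $f(p^j)<f(v)$. By (F4) and linear programming duality, there is a vector $\lambda\in\mathbb R^K$ such that a basis with outcome $(f(v),v)$ minimizes $w_\lambda$ over all bases. Consequently,
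$$(v_j-p_j^j)(\lambda_j-\lambda_{j+1})\le f(p^j)-f(v)<0\qquad\text{for all }j<K.$$
So $\lambda$ is a price vector, and $v\in C_{\rm nd}$ by Lemma 2. Neither case requires a further call. ∎

For (BOX), let $Q=\{v\in U:\ell\le v\le u\}$. Coordinate $j$ of a vector $v\in Q$ is *tight* if $v_j\in\{\ell_j,u_j\}$.

> **Algorithm 1.**
>
> 1. For each category $a$, compute vectors of $C_{\rm nd}$ with smallest and with largest $a$-th coordinate.
> 2. From each of these $2K$ vectors, follow a path to $v^*$ as in Lemma 3. Let $R$ be the set of visited vectors.
> 3. If $R\cap Q\ne\emptyset$, answer yes.
> 4. Otherwise, test all vectors of $Q$ with at least two tight coordinates. Answer yes if and only if one of them belongs to $C_{\rm nd}$.

**Theorem 7.** *Algorithm 1 solves (BOX) with $O(r^{K-3})$ matroid intersections.*

*Proof.* For Step 1, let $\lambda^+$ be the price vector with $\lambda^+_a=0$, gaps $1/K$ below $a$, and gaps $KW$ above $a$. Define $\lambda^-$ by exchanging the two gap sizes. After normalization, all price vectors supplied by Lemma 2 lie between $\lambda^-$ and $\lambda^+$. By Theorem 4, the required extreme values are $m^-(\lambda^-)$ and $m^+(\lambda^+)$. Two greedy computations find vectors attaining them.

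Step 2 applies Lemma 5 to fewer than $K^2$ neighbors of each of $O(r)$ vectors. Step 4 applies it at most $4\binom K2\binom{r+K-3}{K-3}$ times. Since $K\ge4$, the total is $O(r^{K-3})$.

A positive answer is clearly correct. Conversely, suppose that $v\in C_{\rm nd}\cap Q$ and $R\cap Q=\emptyset$. A path in $C_{\rm nd}$ from $v$ to $v^*\in R$ must leave $Q$. The last vector $v'$ before the first exit has a tight coordinate $a$.

The set $R$ is connected and contains both extreme values of coordinate $a$. It therefore contains a vector $p$ with $p_a=v'_a$. By Theorem 4, there is a path in $C_{\rm nd}$ from $v'$ to $p$ on which coordinate $a$ is constant. This path also leaves $Q$. The last vector before its first exit has a second tight coordinate and is found in Step 4. ∎

### 4.2. Lower Bounds

Our lower bounds for (BOX) use the following *threshold instances*. Each element of the categories $j\le K-2$ has a level $\operatorname{lev}(e)\in\{1,\dots,h\}$ and the weight
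$$w(e)=L+(K-j)H+3\operatorname{lev}(e),\qquad H=3h+3,\quad L=nKH.$$
The remaining categories are $E_{K-1}=X$ and $E_K=\{y\}$, and their elements have weight zero. The box only requires $v_{K-1}=0$ and $v_K=1$. For a non-negative integer vector $t$, let $P_t$ be the set of elements that have a level and satisfy $\operatorname{lev}(e)\le t_{o(e)}$.

**Lemma 8.** *A threshold instance has a positive answer if and only if there is a vector $t$ with $X\subseteq\operatorname{cl}(P_t)$ and $y\notin\operatorname{cl}(P_t)$.*

*Proof.* Let $B$ be $\lambda$-optimal for a price vector $\lambda$, with $B\cap X=\emptyset$ and $y\in B$. The elements of the first $K-2$ categories with $w_\lambda(e)\le\lambda_{K-1}$ form a set $P_t$. For $x\in X$, all other elements of its fundamental circuit cost at most $\lambda_{K-1}<w_\lambda(y)$, so they belong to $P_t$. Thus $X\subseteq\operatorname{cl}(P_t)$. If $y\in\operatorname{cl}(P_t)$, then some $e\in P_t$ lies outside $\operatorname{cl}(B-y)$, and $B-y+e$ is a cheaper basis. This is a contradiction.

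Conversely, let $t$ be as stated. We may assume $t_j\le h$ for all $j$. Define a price vector by
$$\lambda_j=-L-(K-j)H-3t_j\quad(j\le K-2),\qquad \lambda_{K-1}=1,\qquad\lambda_K=2.$$
The greedy algorithm scans first $P_t$, then $X$, then $y$. It rejects all of $X$ and accepts $y$. Its result is efficient by Lemma 2. ∎

The next proof hides one dependent set in a uniform matroid. This is a classical device; see Jensen and Korte (1982) and Doron-Arad et al. (2023).

**Theorem 9.** *On matroids with $n\le Kr$ and weights polynomial in $r$, every deterministic algorithm needs in the worst case*

1. *at least $\binom{r+K-1}{K-1}$ calls for (ND);*
2. *$\Omega(r^{K-2})$ calls for (COUNT), even to decide whether some $v\in C_{\rm nd}$ has $v_K>v_{K-1}$;*
3. *at least $\binom{r+K-4}{K-3}$ calls for (BOX).*

*A randomized algorithm with error probability at most $1/3$ needs at least one third of these numbers in expectation.*

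*Proof.* Let $\mathcal M_0$ be the uniform matroid of rank $r$ on $n>r$ elements. Declaring a single $r$-set $B$ dependent gives a matroid $\mathcal M_B$. Suppose that $\mathcal M_B$ and $\mathcal M_0$ require different answers for every $B$ in a family $\mathcal B$.

With the same random bits, the runs on $\mathcal M_0$ and $\mathcal M_B$ coincide unless some call on $\mathcal M_0$ returns $B$. So on $\mathcal M_0$ each $B\in\mathcal B$ is returned with probability at least $1/3$, and with certainty in the deterministic case. A call returns at most one set. It remains to construct large families $\mathcal B$.

*Part 1.* Give every category $j$ one element of each level $1,\dots,r$, with weight $(K-j)H+3\operatorname{lev}(e)$, where $H=3r+3$. For $v\in U$, the prices $\lambda_j=-(K-j)H-3v_j$ make $P_v$ the unique optimal basis of $\mathcal M_0$. Its outcome is therefore non-dominated and attained by no other basis. Take $\mathcal B=\{P_v:v\in U\}$.

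*Part 2.* Change the weights in category $K-1$ to $3\operatorname{lev}(e)$, as in category $K$. Let $x_i\in E_{K-1}$ and $y_i\in E_K$ be the elements of level $i$. In $\mathcal M_0$, a basis containing $y_i$ but not $x_i$ is dominated. Hence all efficient bases satisfy $c_K\le c_{K-1}$.

Let $v\in U$ have $v_K=q$ and $v_{K-1}=q+1$ for some $q$, and declare $P_v$ dependent. Keep the prices from Part 1 for $j\le K-2$, and put $\lambda_{K-1}=-3q-2$ and $\lambda_K=-3q-1$. The greedy algorithm accepts $P_v-x_{q+1}$, rejects $x_{q+1}$, and accepts $y_{q+1}$. The result is efficient and has $c_K>c_{K-1}$. There are $\Theta(r^{K-2})$ such vectors $v$.

*Part 3.* Use a threshold instance with $X=\{x\}$, $h=r$, and one element per level in each of the first $K-2$ categories. In $\mathcal M_0$, a set $P_t$ spans $x$ if and only if it spans $y$, so the answer is negative. If $\sum_jt_j=r-1$ and $P_t+x$ is declared dependent, then $\operatorname{cl}(P_t)=P_t+x$, so the answer is positive. There are $\binom{r+K-4}{K-3}$ such vectors $t$. ∎

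**Corollary 10.** *For fixed $K\ge4$, the worst-case numbers of calls for (ND), (COUNT) and (BOX) are $\Theta(r^{K-1})$, $\Theta(r^{K-2})$ and $\Theta(r^{K-3})$, respectively. For (ND), the $\binom{r+K-1}{K-1}$ calls of Klamroth et al. (2021, Algorithm 1) are exactly optimal among deterministic algorithms.*

**Remark 11.** In a threshold instance, a basis avoiding $X$ contains $y$ if and only if its weight is below $rL$. Hence the lower bounds for (BOX) in Theorems 9, 12 and 13 also hold for
$$\min\{w(B): c(B)\le u,\ B\text{ efficient}\}.$$
Without the efficiency requirement, this is the polynomially solvable subproblem of Klamroth et al. (2021).

## 5. Explicitly Given Matroids

An explicit representation might reveal more than an oracle does. To rule this out we use two hypotheses on formulas with $N$ variables (Impagliazzo and Paturi, 2001). The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, 3-SAT cannot be solved in time $O(2^{\delta N})$. The strong version (SETH) states that for every $\delta>0$ there is a clause width for which satisfiability cannot be decided in time $O(2^{(1-\delta)N})$.

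Following Williams (2005), we split the variables of a formula with $m$ non-empty clauses into $k$ blocks. After padding, each block has $\nu=2^{\lceil N/k\rceil}$ assignments.

### 5.1. Binary Matroids

**Theorem 12.** *Let $K\ge7$ and $\varepsilon>0$ be fixed. Unless SETH fails, (BOX) cannot be solved in time $O(n^{K-3-\varepsilon})$ on matroids given by a matrix over $\mathrm{GF}(2)$, even with weights in $O(n^2)$.*

*Proof.* Put $k=K-3$, $D=(m+1)^k$ and $S=k(\nu-1)$. Number the assignments of each block by $0,\dots,\nu-1$. Let $\mathbb F=\mathrm{GF}(2^\sigma)$, where $\sigma$ is minimal with $2^\sigma>2SD+1$.

*Encoding the clauses.* For a block $j$ and an assignment $l$, let $I(j,l)\subseteq\{1,\dots,m\}$ be the set of clauses in which this assignment makes no literal true. Put
$$A_{j,l}(z)=1+\sum_{i\in I(j,l)}z^{\,i(m+1)^{j-1}},\qquad d_i=i\sum_{j=1}^k(m+1)^{j-1}<D.$$
Expansions in base $m+1$ are unique. Hence the coefficient of $z^{d_i}$ in $\prod_{j\le k}A_{j,t_j}$ is $1$ if the assignment $(t_1,\dots,t_k)$ violates clause $i$, and $0$ otherwise. We also put $A_{k+1,l}=1$ for $0\le l\le S$.

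For each of the $2S$ pairs $(j,l)$ with $l\ge1$, choose $G_{j,l}\in\mathbb F[z]$ of degree exactly $D$ such that
$$G_{j,l}\equiv A_{j,l}/A_{j,l-1}\pmod{z^D}.$$
The quotient exists because all constant terms are $1$. Only the leading coefficient is free, and we choose these coefficients one after another. Each root of an earlier polynomial, in the algebraic closure of $\mathbb F$, is non-zero. It is therefore a root of the current polynomial for at most one choice. There are fewer than $2SD$ earlier roots, so the $G_{j,l}$ can be made pairwise coprime.

*The matroid.* Regard $V=\{p\in\mathbb F[z]:\deg p\le SD\}$ as a vector space over $\mathrm{GF}(2)$. The elements of the matroid are linear forms on $V$, with linear independence. Fix a $\mathrm{GF}(2)$-linear map $\varphi:\mathbb F\to\mathrm{GF}(2)$ with $\varphi(1)=1$, and put $A_0=\prod_jA_{j,0}$. We define a threshold instance with $h=S$ as follows.

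- Level $l$ of category $j\le k+1$ consists of the $\sigma D$ forms that give the bits of the remainder of $p$ modulo $G_{j,l}$.
- The set $X$ consists of $x_1,\dots,x_m$, where $x_i(p)$ is the image under $\varphi$ of the coefficient of $z^{d_i}$ in $A_0p$.
- The last element is $y(p)=\varphi(p(0))$.

*Correctness.* In Lemma 8 we may assume that $t_j$ does not exceed the highest level of category $j$. Put $p_t=\prod_j\prod_{l=1}^{t_j}G_{j,l}$. Then
$$\deg p_t=D\sum_jt_j,\qquad p_t(0)=1,\qquad A_0p_t\equiv\prod_{j\le k}A_{j,t_j}\pmod{z^D}.$$
By coprimality, the common kernel $V_t$ of the forms in $P_t$ consists of the multiples of $p_t$ in $V$. A form belongs to $\operatorname{cl}(P_t)$ if and only if it vanishes on $V_t$.

Suppose that $t$ satisfies the condition of Lemma 8. Since $y\notin\operatorname{cl}(P_t)$, we have $V_t\ne\{0\}$ and therefore $p_t\in V_t$. Thus $x_i(p_t)=0$ for all $i$, which means that $(t_1,\dots,t_k)$ satisfies the formula.

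Conversely, given a satisfying assignment $(t_1,\dots,t_k)$, put $t_{k+1}=S-\sum_{j\le k}t_j$. Then $\deg p_t=SD$, so $V_t=\mathbb Fp_t$. All $x_i$ vanish on this space, whereas $y(p_t)=1$. Hence the condition of Lemma 8 holds.

*Running time.* We have $n=2S\sigma D+m+1\le\nu\cdot\operatorname{poly}(N,m)$, and the weights are in $O(n^2)$. Trying all leading coefficients against all earlier polynomials takes time $\nu^3\operatorname{poly}(N,m)$. This also covers writing down the matrix. The assumed algorithm would decide satisfiability in time $(\nu^3+\nu^{k-\varepsilon})\operatorname{poly}(N,m)$. Since $k\ge4$, this is at most $2^{(1-\delta)N}\operatorname{poly}(N,m)$ with $\delta=\min\{1,\varepsilon\}/k$. As $\delta$ does not depend on the clause width, SETH fails. ∎

### 5.2. Graphic Matroids

**Theorem 13.** *For spanning trees of series-parallel graphs, (BOX) is strongly NP-complete when $K$ is part of the input. Under ETH it has no algorithm with running time $g(K)\,n^{o(K)}$ for any function $g$. Under SETH it has none with running time $O(n^{K/2-1-\varepsilon})$ for any fixed even $K\ge6$ and $\varepsilon>0$.*

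*Proof.* Membership in NP follows from Lemma 5. For hardness, put $K=2k+2$ and $h=\nu$, and number the assignments of each block by $1,\dots,\nu$. Let $\Pi_j(a,b)$ denote a new path of two edges, one of category $2j-1$ and level $a$, the other of category $2j$ and level $b$.

For each clause, connect in parallel the paths $\Pi_j(a,\nu+1-a)$ for which assignment $a$ of block $j$ satisfies the clause. Connect these clause networks in series, and add an edge $x$ between the two terminals. In a second network, connect in parallel an edge $y$ and all paths $\Pi_j(a+1,\nu+1-a)$ with $j\le k$ and $1\le a<\nu$. Join the two networks in series and put $X=\{x\}$.

For $t\in\{0,\dots,\nu\}^{2k}$, we have $y\notin\operatorname{cl}(P_t)$ if and only if $t_{2j-1}+t_{2j}\le\nu+1$ for all $j$. In that case, a path $\Pi_j(a,\nu+1-a)$ lies in $P_t$ exactly when $(t_{2j-1},t_{2j})=(a,\nu+1-a)$. So $t$ selects at most one assignment per block, and every selection is possible. Moreover, $x\in\operatorname{cl}(P_t)$ if and only if the selected assignments satisfy all clauses. By Lemma 8, the answer is positive exactly for satisfiable formulas.

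The graph has $O(mk\nu)$ edges. For $k=N$, its size and its weights are polynomial, which gives strong NP-hardness. For constant $k$ we have $n\le2^{N/k}\operatorname{poly}(N,m)$. This gives the statement under SETH, and choosing $k$ sufficiently large gives the statement under ETH. ∎

### 5.3. Boxes with Upper Bounds Only

Threshold instances combine one upper bound with one lower bound. Without lower bounds the problem changes its character.

A *min-atom* is an inequality $\min(\xi_a,\xi_b)\le\xi_d+\kappa$ in real variables, with an integer $\kappa$ written in binary. Negating the variables gives the max-atoms of Bezem et al. (2008). Feasibility of a system of such inequalities is polynomial-time equivalent to deciding the winner of a mean payoff game (Möhring et al., 2004; see also Akian et al., 2012).

**Theorem 14.** *For graphic matroids and for partition matroids, with $K$ part of the input and weights written in binary, (BOX) with $\ell=0$ is polynomial-time equivalent to deciding mean payoff games.*

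*Proof. From min-atoms to bases.* Consider a system in $m$ variables with all $|\kappa|\le A$. Put $K=2m$ and $H=m^2A+2$. For each atom, take three parallel edges with categories $2a$, $2b$, $2d-1$ and respective weights
$$(m+1-a)H,\qquad(m+1-b)H,\qquad(m+1-d)H+m\kappa+1.$$
Connect these triples in series. The result is both a graphic and a partition matroid. Put $u_j=0$ for odd $j$ and $u_j=r$ for even $j$.

Suppose that the system is feasible. Fixing the smaller variable in each atom gives a feasible system of difference constraints, which has a solution $\xi\in[0,mA]^m$. Define a price vector by $\lambda_{2i}=iH+m\xi_i$ and $\lambda_{2i-1}=\lambda_{2i}-1$. Up to a common constant, the edges of a triple cost $m\xi_a$, $m\xi_b$ and $m(\xi_d+\kappa)$. So some $\lambda$-optimal basis avoids all odd categories.

Conversely, let such a basis be $\lambda$-optimal for a price vector $\lambda$, and put $\xi_i=(\lambda_{2i}-iH)/m$. Since $\lambda_{2d-1}<\lambda_{2d}$, every atom satisfies $\min(\xi_a,\xi_b)<\xi_d+\kappa+1/m$. Fix the smaller variable in each atom. Along any simple cycle of the resulting difference constraints, the integers $\kappa$ sum to more than $-1$. Hence there is no negative cycle, and the original system is feasible.

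*From bases to min-atoms.* Delete loops, contract coloops, and adjust $u$. If a bound becomes negative, the answer is no. Give the $i$-th element the value $\pi=2^i$, and put
$$\Gamma=K2^{n+1},\qquad\hat w=(K+1)\Gamma w+K\pi,\qquad \beta_e(\lambda)=\min_{C\ni e}\ \max_{b\in C-e}\hat w_\lambda(b),$$
where $C$ ranges over circuits. We claim that the answer is positive if and only if some $\lambda\in\mathbb R^K$ satisfies the following conditions.

- (a) $\lambda_{j+1}\ge\lambda_j+\Gamma$ for all $j<K$.
- (b) For each $j$, at least $|E_j|-u_j$ elements $e\in E_j$ satisfy $\hat w_\lambda(e)\ge\beta_e(\lambda)+1$.

Given such a vector, let $B$ minimize $\hat w_\lambda$. It avoids the elements counted in (b), since each is the unique maximum of a circuit. So $c(B)\le u$. By (1), a dominating basis would be cheaper by at least $\Gamma-K\pi(E)>0$. Thus $B$ is efficient.

Conversely, let $B$ be efficient with $c(B)\le u$, and let it minimize $\pi$ among the bases with its outcome. In $D(B)$, give swap arcs the length $\hat w(e)-\hat w(b)-1$ and order arcs the length $-\Gamma$. A simple cycle $Z$ has length
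$$(K+1)\Gamma w(Z)+K\pi(Z)-q-s\Gamma.$$
If $w(Z)\ge1$, this is non-negative because $K|\pi(Z)|<\Gamma$, $q\le\Gamma$ and $s\le K-1$. Otherwise, Lemma 1 gives $w(Z)=s=0$ and $\pi(Z)\ge0$. The $2q$ elements of a simple cycle are distinct, so $\pi(Z)\ne0$, and the length is at least $K-q\ge0$. Shortest paths as in Lemma 2 now give (a), together with $\hat w_\lambda(e)\ge\hat w_\lambda(b)+1$ for every swap. The fundamental circuits of the elements outside $B$ then give (b).

It remains to express (a) and (b) by min-atoms. In a graph, $\beta_e$ is a bottleneck distance, computed by the Floyd–Warshall recursion with minima and maxima. In a partition matroid, it is an order statistic within the block of $e$. For $u_j<|E_j|$, condition (b) says that $\lambda_j$ is at least the $(|E_j|-u_j)$-th smallest of the numbers $\beta_e(\lambda)+1-\hat w(e)$, $e\in E_j$.

Order statistics are computed by sorting networks. So all conditions have the form $\lambda_j\ge\Phi(\lambda)$, where $\Phi$ is computed by polynomially many gates that take minima, take maxima or add integers. Introduce one variable per gate and require it to be at least the gate's operation applied to its input variables. Each requirement consists of one or two min-atoms. Since all gates are monotone, feasibility is preserved. ∎

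Algorithms for mean payoff games therefore transfer to this case. Recent preprints report a deterministic quasi-polynomial algorithm (OpenAI, 2026) and strongly polynomial bounds (arXiv:2612.09645). None of our proofs depends on them.

## 6. Conclusion

For fixed $K\ge4$ and general matroids, the number of matroid intersections used by Klamroth et al. (2021) is optimal for computing the non-dominated set. It can be reduced by a factor of order $r$ for the ordinal vectors alone and by a factor of order $r^2$ for testing a box, and no further. Under SETH and for $K\ge7$, a binary representation does not bring the running time for the box problem below the exponent $K-3$.

For graphic matroids we have not determined the exponent. Our conditional lower bound is about $K/2$, while the upper bound is $K+O(1)$. Closing this gap would require either a reduction with one category per block of variables or an algorithm that exploits the graph structure.
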